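# The Exact Convergence Rate of Myopic Projected Gradient Descent for Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal outside the range of a generative network can be modeled as a network output plus a second structured component. For this model Hegde proposed Myopic ε-PGD, in which both components take a projected step along one shared gradient. We determine its exact worst-case rate for nonlinear objectives over two arbitrary component sets, in terms of the restricted condition number $\kappa$ and the incoherence $\mu$. With a tuned step it converges precisely when $\kappa<(4-3\mu)/(2+\mu)$, and no step schedule or momentum common to the two blocks improves its rate. We also give a necessary and sufficient condition for this rate to be optimal among all deterministic algorithms. The hard instances are pairs of shallow ReLU networks with exact projection oracles.

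## I. INTRODUCTION

### A. Motivation

A generative prior confines an estimate to the range $U$ of a trained network [1]. To accommodate targets outside that range, one can add a component from a second set $V$, such as the sparse vectors [2] or the range of another network. The estimate then solves

$$\min F(u+v)\quad\text{subject to}\quad u\in U,\ v\in V.\tag{1}$$

Hegde [3] studies (1) for nonlinear objectives $F$, assuming that one can project onto $U$ and $V$ separately. His algorithm, *Myopic ε-PGD*, computes one gradient per iteration and uses it in both blocks. The analysis depends on the restricted condition number $\kappa=\beta/\alpha$ of $F$ and the incoherence $\mu$ of the two sets.

We ask how far that analysis can be improved, and whether sharing the gradient loses anything.

### B. Contributions

Let $\theta=\theta(\kappa,\mu)$ be the positive root of

$$\theta^2-2\mu\theta=(\kappa-1)\left(1+\frac{\mu\min\{1,2\theta\}}{1+\theta^2}\right).\tag{2}$$

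Then $\theta<1$ if and only if $\kappa<(4-3\mu)/(2+\mu)$.

**Contribution I** is an upper bound. With a tuned step, the error of Myopic ε-PGD after $T$ iterations decays like $\theta^T$, down to a floor set by the projection error and the gradient at the target. No bound on the diameter of the sets is needed.

**Contribution II** is a matching lower bound. No myopic method (Definition 4) beats $\theta^T$. If

$$\theta\le1\quad\text{and}\quad 2\mu(\theta+\theta^2-\theta^3)\le1-\theta^4,\tag{3}$$

then no deterministic algorithm beats it either, even with many gradients and many parallel projections in each round. Condition (3) holds whenever $\theta\le3/4$ or $\theta^4\le1-2\mu$.

**Contribution III** shows that (3) is sharp. If $\kappa>1$, $\theta\le 1$ and (3) fails, then two extra gradients per round give a strictly better rate.

The lower bound is specific to nonlinear problems: when $\kappa>1$ and $\mu>0$, quadratic objectives admit a rate strictly below $\theta$ (Remark 2).

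Our upper bound covers the sparse model of [3]. In our lower bound, $V$ is a second network. The bound therefore limits every analysis that, like the one in [3], uses thresholding only as a nearest-point map. It does not exclude gains from other properties of sparsity.

### C. Techniques

The upper bound applies smoothness at the new iterate $u_{t+1}+v_{t+1}$ and also at the mixed points $u_{t+1}+v_t$ and $u_t+v_{t+1}$. A weighted sum of these inequalities yields a potential that contracts by $\theta^2$.

For the lower bound we build two correlated sequences of points. Seen from any available query, the target and all undiscovered points of a sequence are equally far away. Each round of projections therefore reveals only one more point of each sequence. On $U+V$ the objective has the values of an isotropic quadratic, but its gradients are tilted to be orthogonal to the undiscovered directions.

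## II. BACKGROUND AND RELATED WORK

### A. Projected gradient descent over nonconvex sets

Blumensath [4] analyzed projected gradient descent (PGD) over general models. Jain and Kar [5, Theorem 3.3] prove linear convergence over one arbitrary set when $\kappa<2$. The papers [3], [6] adapt this to approximate projections onto the range of a network, with a factor $\kappa-1$ per step in objective value.

### B. Model mismatch and demixing

Myopic ε-PGD extends the SPIN algorithm of Hegde and Baraniuk [7]. Their guarantee is for least squares and, in our notation, requires $\kappa<2(1-\mu)/(1+9\mu)$.

Theorem 2 of [3] treats nonlinear $F$. Its printed factor equals $2-\kappa$ at $\mu=0$. This appears to be the same sign slip as in the statement of Theorem 1 there, whose proof gives $\kappa-1$, so we do not use it as a benchmark.

The best earlier condition we know for the nonlinear iteration comes from applying [5] on $U\times V$. It is $\kappa<2(1-\mu)/(1+\mu)$. At $\kappa=1$, the conditions of [7], of [5] and of this paper are $\mu<1/11$, $\mu<1/3$ and $\mu<1/2$, respectively.

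### C. Lower bounds

Liu and Barber [8] and Traonmilin, Aujol and Guennec [9] find optimal thresholding or projection maps within a fixed iteration on one set. Hamaguchi, Marumo and Takeda [10] bound the number of projections needed to find stationary points over a convex set.

We use the resisting oracle of Nemirovski and Yudin [11] and the zero-chain viewpoint of Carmon et al. [12]. The idea of reading a worst-case instance off the equality conditions of a convergence proof comes from performance estimation [13], [14].

## III. MAIN ALGORITHM AND ANALYSIS

All norms are Euclidean, and $U,V\subseteq\mathbb R^n$ are closed.

### A. Definitions and assumptions

The first three definitions follow [3].

**Definition 1 (Approximate projection).** A map $P_U:\mathbb R^n\to U$ is an $\varepsilon$-projection if $\|w-P_U(w)\|^2\le\|w-u\|^2+\varepsilon$ for all $w\in\mathbb R^n$ and $u\in U$. The same definition applies to $P_V$.

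**Definition 2 (Restricted strong convexity/smoothness).** A continuously differentiable $F$ satisfies RSC/RSS with constants $0<\alpha\le\beta$ if, for all $x,y\in U+V$,
$$\tfrac\alpha2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2 .$$

**Definition 3 (Incoherence).** The sets are $\mu$-incoherent if $|\langle u-u',v-v'\rangle|\le\mu\|u-u'\|\|v-v'\|$ for all $u,u'\in U$ and $v,v'\in V$.

An *instance* consists of such sets, oracles and objective, a start $(u_0,v_0)\in U\times V$, and a target $x^*=u^*+v^*$ with $(u^*,v^*)\in U\times V$ and $\|\nabla F(x^*)\|\le\gamma$. It is *exact* if $\varepsilon=\gamma=0$. The error is
$$e(u,v)=\big(\|u-u^*\|^2+\|v-v^*\|^2\big)^{1/2},\qquad e_t=e(u_t,v_t).$$

**Definition 4 (Algorithm classes).** In each round, a *$T$-round algorithm* evaluates $F$ and $\nabla F$ adaptively at any points of $\mathbb R^n$, and then submits a batch of queries to $P_U$ and $P_V$. After $T$ rounds and further evaluations, it outputs a pair $(\hat u,\hat v)$.

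A *myopic method* sets $(u_{t+1},v_{t+1})=(P_U(w),P_V(w'))$ for some $(w,w')\in\mathcal Z_t$, chosen by any rule. Here $\mathcal Z_t$ is the smallest subspace that contains $(u_i,v_i)$ for $i\le t$, and that contains $(\nabla F(y+y'),\nabla F(y+y'))$ whenever it contains $(y,y')$.

Myopic methods include Algorithm 1 with any step schedule, and its heavy-ball and Nesterov variants.

> **Algorithm 1: Myopic ε-PGD [3], with step $1/L$.** For $t=0,\dots,T-1$:
> 1. $x_t\leftarrow u_t+v_t$ and $g_t\leftarrow\nabla F(x_t)$.
> 2. $u_{t+1}\leftarrow P_U(u_t-g_t/L)$.
> 3. $v_{t+1}\leftarrow P_V(v_t-g_t/L)$.

We exclude the trivial case $(\kappa,\mu)=(1,0)$. After division by $\theta$, the left side of (2) is increasing and the right side is nonincreasing. So the positive root is unique, and $\theta\ge2\mu$. Put
$$s=\kappa-1,\quad\rho=\theta^2,\quad\lambda=\frac1{1+\rho},\quad c=\frac\mu\theta,\quad m=\mu\min\{1,2\theta\},\quad d=\lambda(2\mu\theta-m).$$
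For $\theta\le1$ we have
$$\rho(1-2c)=s(1+\lambda m),\qquad0\le d\le\mu\le c\le\tfrac12,\qquad1-\lambda=\lambda\rho\le\tfrac12,\tag{4}$$
and (3) is equivalent to
$$2(c-d)\le1/\rho-1.\tag{5}$$
For $\theta\ge1/2$, this follows on multiplying (5) by $\rho(1+\rho)$. For $\theta<1/2$, both conditions hold.

### B. Contribution I: The rate of Myopic ε-PGD

**Theorem 1.** *Suppose $\theta<1$. Let $L=\beta+(\beta-\alpha)\mu/(1+\theta^2)$ if $\theta\ge1/2$, and let $L=\beta+(\beta-\alpha)\mu/(2\theta)$ otherwise. Then Algorithm 1 satisfies*
$$e_T\le2\theta^Te_0+\sqrt{\frac{8\varepsilon}{1-\theta^2}}+\frac{5\gamma}{\alpha(1-\theta)} .$$

*Proof.* Rescale so that $\alpha=1$, and translate so that $u^*=v^*=0$. Let $g^*=\nabla F(0)$ and
$$\xi(x)=F(x)-F(0)-\langle g^*,x\rangle-\tfrac12\|x\|^2.$$
RSC/RSS says that, on $U+V$,
$$0\le\xi(y)-\xi(x)-\langle\nabla\xi(x),y-x\rangle\le\tfrac s2\|y-x\|^2.$$
Setting $x=0$ gives $\xi\ge0$. Setting $y=0$ gives $\xi(x)\le\langle\nabla\xi(x),x\rangle$.

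Write $\xi_t=\xi(x_t)$, $\delta u=u_{t+1}-u_t$ and $\delta v=v_{t+1}-v_t$, and define
$$N_t=e_t^2,\qquad S_t=\|\delta u\|^2+\|\delta v\|^2,\qquad M_t=\langle u_t,v_t\rangle,$$
$$C_t=\langle u_{t+1},v_t\rangle+\langle u_t,v_{t+1}\rangle,\qquad K_t=\langle\delta u,\delta v\rangle=M_{t+1}+M_t-C_t.$$
Apply RSS from $x_t$ to $u_{t+1}+v_t$ and to $u_t+v_{t+1}$, and add. Separately, apply it from $x_t$ to $x_{t+1}$. With the two facts about $\xi$, this gives
$$0\le\xi_t+\langle\nabla\xi(x_t),x_{t+1}\rangle+\tfrac s2S_t,\tag{6}$$
$$\xi_{t+1}\le\langle\nabla\xi(x_t),x_{t+1}\rangle+\tfrac s2S_t+sK_t.\tag{7}$$

Comparing each projection with the feasible point $0$ gives
$$2\langle g_t,x_{t+1}\rangle\le L(N_t-S_t+2\varepsilon).$$
Also, $\nabla\xi(x_t)=g_t-g^*-x_t$ and $2\langle x_t,x_{t+1}\rangle=N_t+N_{t+1}-S_t+2C_t$. Adding (6) and (7) with weights $2\lambda\rho$ and $2\lambda$ therefore yields
$$N_{t+1}+2C_t+2\lambda\xi_{t+1}\le2\lambda\rho\,\xi_t+(L-1)N_t+(\kappa-L)S_t+2s\lambda K_t+R_t,\tag{8}$$
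where $R_t=2L\varepsilon+2\gamma\|x_{t+1}\|$. Incoherence and the AM–GM inequality give
$$2K_t\le\mu S_t,\qquad-2C_t\le c(\rho N_t+N_{t+1}).\tag{9}$$

We claim that there is a potential $E_t$ with
$$\tfrac12N_t\le E_t\le2N_t,\qquad E_{t+1}\le\rho E_t+R_t.\tag{10}$$
In both cases below we use $2\xi_t\le s(1+\mu)N_t$ and $s\le\rho(1-2c)$.

*Case $\theta\ge1/2$.* Here $L=\kappa+s\lambda\mu$. By (9), $(\kappa-L)S_t+2s\lambda K_t\le0$. By (4), $L-1=\rho(1-2c)$. Substituting the bound on $C_t$ into (8) proves the recursion for
$$E_t=(1-c)N_t+2\lambda\xi_t.$$
This potential lies between $N_t/2$ and $7N_t/4$.

*Case $\theta<1/2$.* Here $L=\kappa+sc/2$. Put $\omega=s/\rho\le1-2c$ and
$$Y_t=\langle\delta u,v_{t+1}\rangle+\langle u_{t+1},\delta v\rangle=2M_{t+1}-C_t.$$
Incoherence gives $2Y_t\le c(\rho S_t+N_{t+1})$. Expanding the definitions shows that
$$2s\lambda K_t=\omega\big[2\lambda(\rho M_t-M_{t+1})+Y_t+\lambda(1-\rho)C_t\big].$$
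Insert this into (8), and bound $Y_t$ and $-(2-\omega\lambda(1-\rho))C_t$. The terms in $S_t$ cancel, leaving
$$(1-c-sc\lambda)N_{t+1}+2\lambda(\omega M_{t+1}+\xi_{t+1})\le(s+c\rho+sc\lambda\rho)N_t+2\lambda\rho(\omega M_t+\xi_t)+R_t.$$
Since $m=2c\rho$, (4) shows that the coefficient of $N_t$ equals $\rho(1-c-sc\lambda)$. So the recursion holds for
$$E_t=(1-c-sc\lambda)N_t+2\lambda(\omega M_t+\xi_t).$$
The two-sided bound follows from $sc\lambda\le(1-2c)/8$, $|2\lambda\omega M_t|\le(1-2c)N_t/4$ and $s\le1/4$.

In both cases $L\le2$ and $\|x_{t+1}\|^2\le3E_{t+1}$. Hence (10) implies
$$\sqrt{E_{t+1}}\le\sqrt{\rho E_t+4\varepsilon}+2\sqrt3\,\gamma.$$
By induction,
$$\sqrt{E_T}\le\theta^T\sqrt{E_0}+2\sqrt{\varepsilon/(1-\rho)}+2\sqrt3\,\gamma/(1-\theta).$$
The two-sided bound in (10) completes the proof. ∎

By RSS, the objective gap decays like $\theta^{2T}$ to a floor $O(\varepsilon+\gamma^2)$. The assumption in [3] that $\gamma$ times the diameter is $O(\varepsilon)$ is not needed.

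### C. Contribution II: A matching lower bound

**Theorem 2.** *Fix $\alpha,\beta,\mu$ and $T$.*

*(a) There is an exact instance in dimension $4T+10$ on which every myopic method has $e_T\ge\min\{\theta,1\}^Te_0>0$.*

*(b) Suppose (3) holds and $n\ge4T+Q+12$. For every deterministic $T$-round algorithm making at most $Q$ oracle calls in total, there is an exact instance in $\mathbb R^n$ on which $e(\hat u,\hat v)\ge\frac12\theta^{T+1}e_0>0$. If the output lies in $U\times V$, then $e(\hat u,\hat v)\ge\theta^Te_0$.*

*In both parts $F$ is $C^\infty$ and $u_0=v_0=0$. Each of $U$ and $V$ is the range of a ReLU network with one input and one hidden layer of $O(T)$ units.*

We may take $\alpha=1$. If $\theta>1$, we decrease $\mu$ to $\min\{\mu,1/2\}$ and then $\kappa$ to $(4-3\mu)/(2+\mu)$. This shrinks the class of instances and makes $\theta=1$. So assume $\theta\le1$.

Let $I=\{0,\dots,T+1,\infty\}$. Put $r_i=\rho^i$ for finite $i$, and $r_\infty=0$. We first construct the points, and then the gradients.

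**Lemma 1.** *There is a Euclidean space $\mathcal E$ with basis $p_0,q_0,\dots,p_{T+1},q_{T+1}$ such that, with $p_\infty=q_\infty=0$ and for all $i<j$ in $I$,*
$$\begin{aligned}\|p_i\|^2=\|q_i\|^2&=r_i,&\langle p_i,p_j\rangle=\langle q_i,q_j\rangle&=r_j/2,\\ \langle p_i,q_i\rangle&=-dr_i,&\langle p_i,q_j\rangle=\langle q_i,p_j\rangle&=-cr_j.\end{aligned}\tag{11}$$
*The sets $\{p_i\}$ and $\{q_i\}$ are $\mu$-incoherent. Moreover, $\langle p_i-p_j,q_i-q_l\rangle\ge-dr_i$ for $j,l>i$.*

*Proof.* Over finite indices, let $D=\operatorname{diag}(r_i)$ and $H=(r_{\max(i,j)})$. In the coordinates $(p_i\pm q_i)/\sqrt2$, the proposed Gram matrix is block diagonal, with blocks
$$(\tfrac12+c-d)D+(\tfrac12-c)H\quad\text{and}\quad(\tfrac12-c+d)D+(\tfrac12+c)H.$$
The Toeplitz matrix $D^{-1/2}HD^{-1/2}=(\theta^{|i-j|})$ has eigenvalues at least $(1-\theta)/(1+\theta)$. For $\theta<1$ this is the minimum of its symbol, the Poisson kernel, and for $\theta=1$ it is clear.

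The first block is therefore positive definite. So is the second. If $\theta>1/2$, then $\frac12-c+d>0$. If $\theta\le1/2$, then $\frac12-c+d\ge0$ and $H$ is positive definite. Hence the basis exists.

By (11), $\|p_i-p_j\|^2=\|q_i-q_j\|^2=r_i$ for $i<j$. Consider $\Delta=\langle p_i-p_j,q_k-q_l\rangle$ with $i<j$ and $k<l$. By symmetry, assume $i\le k$.

If $i=k$, then $\Delta=-dr_i+cr_{\min(j,l)}$ for $j\ne l$, and $\Delta=-dr_i+(2c-d)r_j$ for $j=l$. Thus
$$-dr_i\le\Delta\le\big(2c\rho-d(1+\rho)\big)r_i=mr_i,$$
and in particular $|\Delta|\le\mu r_i$.

If $i<k$, then
$$\Delta=\begin{cases}0&j<k,\\-(c-d)r_k&j=k,\\-c(r_k-r_{\min(j,l)})&j>k,\ j\ne l,\\-cr_k+(2c-d)r_l&j=l.\end{cases}$$
In each case $|\Delta|\le cr_k\le\mu\sqrt{r_ir_k}$. ∎

Call $x_{ik}=p_i+q_k$ a *grid point* of *level* $\max(i,k)$. The target will be $x^*=x_{\infty\infty}=0$. Define
$$\mathcal E_t=\{y\in\mathcal E:\ y\perp p_j,q_j\text{ for all }j>t\}.$$
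By (11), $\mathcal E_t$ contains $p_i-p_0$ and $q_i-q_0$ for $i\le t$. Let $\Pi$ be the isometry of $\mathcal E$ that swaps each $p_i$ with $q_i$.

We call the points $x_{tt}$ with $t\le T$ *masked*. When (3) holds, we call every grid point of level at most $T$ masked.

**Lemma 2.** *There are vectors $w_x\in\mathcal E$, one for each grid point, such that*
$$0\le\langle w_x,y-x\rangle\le\|y-x\|^2\quad\text{for all grid points }x,y.\tag{12}$$
*Each $w_x$ is fixed by $\Pi$. The vector $g_x=\kappa x+\frac s2(w_x-w_{x^*})$ lies in $\mathcal E_t$ whenever $x$ is masked and has level $t$.*

*Proof.* We define $w_x$ by prescribing the common value of $\langle w_x,p_j\rangle$ and $\langle w_x,q_j\rangle$:

- for $x=x^*$, the value is $(1-2\lambda\mu\theta)r_j$;
- for a masked point of level $t$, it is $-(1-d)\min\{r_t,r_j/\rho\}$;
- for every other point, it is $0$.

Let $y=x_{jl}$. For $x=x^*$, the lower bound in (12) is clear. The upper bound says that $-\langle p_j,q_l\rangle\le\lambda\mu\theta(r_j+r_l)$. For $j=l$, this follows from $d\le2\lambda\mu\theta$. For $j<l$, it follows from $r_j\ge r_l/\rho$ and $\lambda\mu\theta(1+1/\rho)=c$. The case $j>l$ is symmetric.

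Now let $x=x_{ik}$ be masked and of level $t$. Then
$$\langle w_x,y-x\rangle=\varphi(j)+\varphi(l),\qquad\varphi(j)=(1-d)\max\{0,r_t-r_j/\rho\}.$$
We have $0\le\varphi\le(1-d)r_t$, and $\varphi(j)=0$ for $j\le t$. This proves the lower bound, and also the upper bound when $j,l\le t$.

Suppose exactly one of $j,l$ exceeds $t$. Each of $p_j-p_i$ and $q_l-q_k$ is zero or has squared norm at least $r_t$, and they are not both zero. For $a\ge b\ge0$ and $\mu\le1/2$ we have $a^2+b^2-2\mu ab\ge b^2$. Incoherence therefore gives $\|y-x\|^2\ge r_t$, as required.

Suppose both exceed $t$. Then $\langle y,x\rangle=\langle y,x_{tt}\rangle$, so
$$\|y-x\|^2=\|y-x_{tt}\|^2+\big(\|x\|^2-\|x_{tt}\|^2\big).$$
The first term is at least $2(1-d)r_t$ by Lemma 1. The second is zero if $x=x_{tt}$. Otherwise it is at least $(1/\rho-1-2(c-d))r_t$, which is nonnegative by (5). This proves (12).

Finally, for $j>t$, (4) gives $\langle x,p_j\rangle=(\frac12-c)r_j=s(1+\lambda m)r_j/(2\rho)$. Hence
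$$\langle g_x,p_j\rangle=\frac{sr_j}{2\rho}\Big[\kappa(1+\lambda m)-\big(1-d+\rho(1-2\lambda\mu\theta)\big)\Big].$$
Both terms in the bracket equal $1+\lambda m+\rho-2\mu\theta$, so it vanishes. The same computation applies to $q_j$. ∎

*Proof of Theorem 2.*

**Step 1: The sets.** Adjoin to $\mathcal E$ orthonormal directions $a_i,a_i'$, for $i\in I$, all orthogonal to $\mathcal E$. The total dimension is $4T+10$. Write each point as $y=\bar y+z$ with $\bar y\in\mathcal E$ and $z\perp\mathcal E$.

For a large $R$, let $U$ be the union of the *legs* $[p_i,\,p_i+Ra_i]$, for $i\in I$, and the *bridges* $[p_i+Ra_i,\,Ra_\infty]$, for finite $i$. Define $V$ in the same way from $q_i$ and $a'_i$. Each set is a tree with $O(T)$ segments. It is therefore the image of a piecewise linear map on $\mathbb R$ with $O(T)$ breakpoints, and such a map is a ReLU network of the stated form.

We check incoherence. The difference of two leg points of $U$ has $\mathcal E$-part $p_i-p_j$. Every other difference $\bar y+z$ of points of $U$ satisfies $\|\bar y\|=O(1/R)\|z\|$, with a constant depending on $T$.

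To see this, define a linear map $\Lambda$ by $\Lambda a_i=p_i/R$. A bridge point satisfies $\bar y=\Lambda z$, and its $a$-coordinates sum to $R$. A leg point $p_j+ha_j$ satisfies $\bar y-\Lambda z=(R-h)p_j/R$, and its $a$-coordinates sum to $h$. So on all of $U$, the part $\bar y$ equals $\Lambda z$ up to an error of norm at most $(R-h)/R$, and $R-h$ is controlled by the distance of $z$ from that of any bridge point.

The same holds for $V$. With Lemma 1, this makes $U$ and $V$ $\mu$-incoherent for large $R$. When $\mu=0$, their spans are orthogonal.

For a query $w\in\mathcal E$, every nearest point of $U$ is one of the $p_i$. Moving up a leg increases the distance. A bridge point has $\bar y\in\operatorname{conv}\{p_i\}$, so $\|w-\bar y\|^2\ge\min_i\|w-p_i\|^2-1$, while $\|z\|^2\ge R^2/2>1$. We let both oracles be exact and break ties among the $p_i$, or the $q_i$, by lowest index.

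**Step 2: The objective.** Let $\chi$ and $\zeta$ be smooth radial functions with values in $[0,1]$ that equal $1$ near the origin. Let $\zeta$ be supported in the unit ball. Choose the support radius of $\chi$ smaller than half of each of the following distances, whenever it is nonzero:

- the distance between two grid points;
- the distance from a grid point to one of the sets $x_{00}+\mathcal E_t$;
- the distance from a grid point to the fixed space of $\Pi$.

Define
$$F_0(y)=\tfrac\kappa2\|y\|^2-\tfrac s2\langle w_{x^*},y\rangle,$$
$$F_1(y)=\tfrac\kappa2\|z\|^2+\sum_{x\text{ in the grid}}\chi(\bar y-x)\big[F_0(x)+\langle g_x,\bar y-x\rangle\big],$$
$$F=\zeta(z)F_1+(1-\zeta(z))F_0.$$

Let $y\in U+V$. If $\|z\|>1$, then $F=F_0$ near $y$. If $\|z\|\le1$, then $\bar y$ is a grid point $x$, and
$$F(y)=F_0(y),\qquad\nabla F(y)=\nabla F_0(y)+\tfrac s2\zeta(z)w_x.$$
In particular, $F=F_0$ on $U+V$ and $\nabla F(x^*)=0$.

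In the first case RSC/RSS at $y$ is immediate. In the second, for any $y'\in U+V$,
$$F(y')-F(y)-\langle\nabla F(y),y'-y\rangle=\tfrac\kappa2\|y'-y\|^2-\tfrac s2\zeta(z)\langle w_x,\bar y'-x\rangle.$$
It suffices to show that $0\le\langle w_x,\bar y'-x\rangle\le\|y'-y\|^2$. The point $\bar y'$ lies in the convex hull of the grid, which has diameter at most $2$. So (12) puts the inner product in $[0,4]$. If both components of $y'$ are on legs, the upper bound follows from (12). Otherwise $\|y'-y\|\ge R/\sqrt2-1\ge2$. Thus RSC/RSS holds with constants $1$ and $\kappa$.

**Step 3: What the oracles reveal.** Fix $t\le T$ and $y\in\mathcal E_t$. By (11),
$$\|p_0+y-p_j\|=\|p_0+y\|\quad\text{for every }j>t,\text{ including }j=\infty.$$
Therefore $P_U(p_0+y)=p_i$ for some $i\le t+1$. The same holds for $P_V(q_0+y)$.

Next, every grid point $x_{jl}\ne x^*$ in $x_{00}+\mathcal E_t$ has level at most $t$. Suppose instead that $j>t$, where $j\ge l$ by symmetry. If $j$ is finite, then $\langle x_{jl}-x_{00},p_j\rangle\ge r_j/2>0$. If $j=\infty$ and $l$ is finite, then
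$$\langle x_{jl}-x_{00},\,p_{T+1}-q_{T+1}\rangle\le-(\tfrac12+c)r_{T+1}<0.$$
Either inequality contradicts $x_{jl}-x_{00}\in\mathcal E_t$.

The summand of $F_1$ at $x^*$ vanishes identically. So near $x_{00}+\mathcal E_t$, only summands of level at most $t$ contribute. Since $\chi$ is radial, Lemma 2 gives two conclusions.

- (G1) If (3) holds, then $\nabla F(x_{00}+y)\in\mathcal E_t$.
- (G2) If $\Pi y=y$, then $\nabla F(x_{00}+y)$ lies in $\mathcal E_t$ and is fixed by $\Pi$. Here only the points $x_{ii}$ contribute, so (3) is not needed.

Now replace $U$, $V$ and $F$ by $U-p_0$, $V-q_0$ and $F(\cdot+x_{00})$. The start is $(0,0)$, the target is $(-p_0,-q_0)$, and $e_0=\sqrt2$.

**Step 4: Part (a).** We show by induction that $(u_t,v_t)=(p_i-p_0,q_i-q_0)$ for some $i\le t$. The subspace $\{(y,\Pi y):y\in\mathcal E_t\}$ contains the iterates so far. By (G2), it is closed under the gradient operation of Definition 4, so it contains $\mathcal Z_t$.

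On a query $(y,\Pi y)$, the two oracles return the same index by symmetry. That index is at most $t+1$ by Step 3. This completes the induction, and $e_T^2\ge2\rho^T$.

**Step 5: Part (b).** We embed the instance in $\mathbb R^n$ by a linear isometry $J$, so that the sets are $JU$ and $JV$ and the objective is $F\circ J^\top$. We choose $J$ while running the algorithm.

Fix $J$ on $\mathcal E_0$. Whenever $J$ is extended, map the new orthogonal directions to vectors orthogonal to its current range and to all queries so far. The bound on $n$ leaves room for this, with the two outputs counted as queries.

In round $t+1$, the map $J$ is known on $\mathcal E_t$. Each query $w$ of this round will satisfy $J^\top w\in\mathcal E_t$, so $J^\top w$ is already determined. By (G1), the evaluations of $F$ and $\nabla F$ can be answered without extending $J$. Once the batch of projection queries is submitted, extend $J$ to $\mathcal E_{t+1}$ and answer as in Step 3. Treat the final evaluations in the same way, and complete $J$ after the output. All answers agree with the final instance.

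Now $J^\top\hat u\in\mathcal E_T$, so
$$\|\hat u-u^*\|\ge\frac{|\langle\hat u+Jp_0,\,Jp_{T+1}\rangle|}{\|p_{T+1}\|}=\tfrac12\theta^{T+1}.$$
If $\hat u$ is feasible, it equals $J(p_i-p_0)$ for some $i$, because it has no component along any $Ja_j$. Orthogonality to $Jp_{T+1}$ forces $i\le T$, and hence $\|\hat u-u^*\|\ge\theta^T$. The same bounds hold for $\hat v$. ∎

**Corollary 1.** *If $\kappa<(4-3\mu)/(2+\mu)$, the best worst-case ratio $e_T/e_0$ of a myopic method on exact instances lies in $[\theta^T,2\theta^T]$. Otherwise, no myopic method can guarantee any reduction of the error in $T$ steps.*

**Remark 1.** At $\mu=0$ and $1<\kappa\le2$, the sum $U+V$ is the range of one network, and projection onto it is $P_U+P_V$. On the grid, $F-F(x^*)=\frac\alpha2\|x-x^*\|^2$. Step 5 then shows that the factor $(\kappa-1)^T$ for ε-PGD [3], [6] is exactly optimal among deterministic algorithms with feasible output.

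### D. Contribution III: When myopia is suboptimal

Condition (5) says that, on the hard instance, the mixed points $u_{t-1}+v_t$ and $u_t+v_{t-1}$ are no closer to the target than $x_t$. When it fails, their gradients help.

**Theorem 3.** *Suppose $\kappa>1$, $\theta\le1$, and (3) fails. There are $\vartheta<\theta$ and a deterministic algorithm with $e_T\le3\vartheta^Te_0$ on every exact instance. Each round uses three gradients and one call to each projection oracle.*

*Proof.* Normalize as in Theorem 1. Here $\theta>\max\{3/4,2\mu\}$. Take $\vartheta$ with $\max\{1/2,2\mu\}<\vartheta\le\theta$, and define $\rho,\lambda,c,d$ from $\vartheta$ in place of $\theta$.

Let $\nu=1/100$ and $(u_{-1},v_{-1})=(u_0,v_0)$. Run Algorithm 1 with $L=\kappa+s\lambda\mu(1-\nu)$ and with $g_t$ replaced by
$$(1-\nu)\nabla F(x_t)+\frac\nu2\sum_y\big[\nabla F(y)+\kappa(x_t-y)\big].$$
The sum is over the two points $y=u_{t-1}+v_t$ and $y=u_t+v_{t-1}$.

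RSS from $y$ to $x_{t+1}$, together with $\xi(y)\le\langle\nabla\xi(y),y\rangle$, gives
$$\xi_{t+1}\le\langle\nabla F(y)+\kappa(x_t-y)-x_t,\,x_{t+1}\rangle+\tfrac s2S_t+sK_t+\tfrac s2\big(\|y\|^2-\|x_t\|^2\big).$$
Give each of these two inequalities weight $\nu$. Give (7) weight $2(\lambda-\nu)$ and (6) weight $2\lambda\rho$. We obtain (8) with $R_t$ replaced by $s\nu Z_t$, where
$$Z_t=\tfrac12(N_{t-1}-N_t)+C_{t-1}-2M_t.$$
With $W_t=(N_{t-1}/2+C_{t-1})/\rho-2\lambda M_t$, expansion gives
$$Z_t=\tfrac12(1/\rho-1)N_t+(1/\rho-2\lambda)C_t-2\lambda K_t+\rho W_t-W_{t+1}.$$

Put $\nu'=\frac12s\nu(1/\rho-2\lambda)\in[0,1]$ and
$$E_t=\big(1-c(1-\nu')\big)N_t+2\lambda\xi_t+s\nu W_t.$$
Applying (9) yields $E_{t+1}\le\rho E_t+\delta N_t$, where
$$\delta=\big[s(1+\lambda\mu)+2\mu\vartheta-\vartheta^2\big]+s\nu\big[\tfrac12(1/\rho-1)-(c-d)\big].$$
At $\vartheta=\theta$, the first bracket vanishes by (2), and the second is negative because (5) fails. By continuity, $\delta\le0$ for some $\vartheta<\theta$. For this value, $E_t\le\rho^tE_0$.

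Since $\rho\ge1/4$ and $\mu\le1/2$, we have $|W_t|\le3(N_{t-1}+N_t)$. As $s\le1$, it follows that $E_0\le3N_0$ and $E_t\ge0.47N_t-0.03N_{t-1}$. Hence
$$N_t\le6.4\rho^tN_0+N_{t-1}/15,$$
and $N_t\le9\rho^tN_0$ by induction. ∎

**Corollary 2.** *Let $\kappa>1$ and $\theta<1$. Tuned Myopic ε-PGD has the optimal dimension-free rate per round on exact instances, among all deterministic algorithms, if and only if (3) holds.*

**Remark 2.** The threshold in Corollary 1 is caused by nonlinearity and myopia together. To see this, take an exact instance, $L=\beta$, and the normalization of Theorem 1.

If $F$ is quadratic, then $\langle\nabla\xi(x),x\rangle=2\xi(x)$, so (6) holds without the term $\xi_t$. Used alone, it gives $N_{t+1}+2C_t\le sN_t$. Since $C_t\ge-\mu e_te_{t+1}$, we get
$$e_{t+1}\le\big(\mu+\sqrt{\mu^2+s}\big)e_t.$$
This factor is below $\theta$ when $s,\mu>0$, and below $1$ when $\kappa<2(1-\mu)$.

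For general $F$, use the classical greedy block rule: compute both block updates, and keep only the one with the smaller objective. Let $f=F-F(x^*)$. By RSS and the projection inequality, the two candidate values of $f$ sum to at most
$$2f(x_t)-\langle g_t,x_t\rangle+\tfrac\kappa2N_t\le f(x_t)+\Big(\frac\kappa{1-\mu}-1\Big)\frac{\|x_t\|^2}2\le\frac{\kappa}{1-\mu}f(x_t).$$
So this rule also converges when $\kappa<2(1-\mu)$.

For $0<\mu<1/2$, the range $(4-3\mu)/(2+\mu)\le\kappa<2(1-\mu)$ is nonempty. In it, myopic methods can stall on nonlinear objectives, although Algorithm 1 solves every exact quadratic instance and the greedy rule solves every exact instance.

## IV. DISCUSSION

Equation (2) gives the exact rate of myopic projected gradient methods under restricted curvature, incoherence and projection access. Condition (3) marks exactly where that rate is optimal among deterministic algorithms. Three questions remain.

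First, when (3) fails, Theorem 3 improves on $\theta$ but does not identify the optimal rate.

Second, Theorem 2(b) covers deterministic algorithms only. A randomized version would need sets that also resist distant queries in random directions.

Third, additional structure may permit faster rates. Our hard objectives are not convex away from $U+V$, and our set $V$ is not the set of sparse vectors. We have not determined the exact rate under global convexity or for the sparse model.
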